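# A Kushner–Stratonovich Monte Carlo Filter with Error Bounds Polynomial in the Inverse Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error bound of Sarkar, Chowdhury, Venugopal, Vasu and Roy for their Kushner–Stratonovich (KS) filter contains a term that need not vanish as the time step and the ensemble are refined. We replace their update by another additive one that leaves no such term, and prove error bounds that grow only polynomially as the measurement noise intensity $\varepsilon$ tends to zero. Up to logarithms, $\varepsilon^{-(n+1)}$ particles suffice for every Lipschitz model in $\mathbb R^n$. For uniformly elliptic signals with bounded coefficients, $\varepsilon^{-(1+n/2)}$ suffice. The sensor may be unbounded, and no observability, mixing or filter stability is assumed. No filter that knows the initial law only through samples can lower either exponent by more than one. For nondegenerate additive process noise and $\alpha$-Hölder coefficients, $0\le\alpha<1$, the order in the time step is $(1+\alpha)/2$, which is optimal.

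## 1. Introduction

A stochastic filter estimates the state of a dynamical system from a noisy record of some function of that state. We consider the process and observation equations

$$dX_t=b(X_t)\,dt+f(X_t)\,dB_t, \tag{1.1}$$

$$dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0. \tag{1.2}$$

Here $X_t\in\mathbb R^n$, $Y_t\in\mathbb R^q$, and $X_0$ and the standard Brownian motions $B,W$ are independent under $P$. For a bounded function $\phi$, the quantity to be computed is

$$\pi_t(\phi)=E_P[\phi(X_t)\mid\mathcal F_t^Y]. \tag{1.3}$$

A sensor $h_0$ read with noise intensity $\varepsilon$ corresponds to $h=h_0/\varepsilon$. Low measurement noise therefore means large $h$.

Weighted particle filters approximate (1.3) at the rate $N^{-1/2}$ in the ensemble size [2, 3]. The general proofs use moments of the likelihood and give constants of the type $\exp(cT\|h\|_\infty^2)$ on $[0,T]$. They thus certify an ensemble of size $\exp(cT/\varepsilon^2)$. Stability hypotheses remove the growth in $T$ [4, 5], with constants that still depend on the likelihood. Unweighted filters with additive updates are studied in [6, 7, 8], mainly through their mean-field limits.

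Accurate low-noise filters are known under observability conditions [9, 10], and particle methods have been designed for linear observations at discrete times [11]. For a single step of a linear Gaussian problem, importance sampling has polynomial cost in the noise level [12]. The work closest to our sampling analysis is [13], which bounds the error of the mean output law of sequential Monte Carlo through chi-square divergences and a coverage condition. We know of no earlier bound that is polynomial in $1/\varepsilon$ for general nonlinear, partially observed diffusions.

The time discretization of the filter has order one for smooth coefficients [14], and converges without a stated rate under weak assumptions [15]. For the Euler scheme alone, without observations, the weak order $(1+\alpha)/2$ with $\alpha$-Hölder drift is the subject of [16, 17, 18].

Our starting point is the KS filter of Sarkar et al. [1], which shifts each particle by a covariance gain times its innovation and iterates this shift. Their Theorem 1 assumes Lipschitz $b,f$ and bounded continuous $h$. It bounds the root mean square error by terms of orders $\Delta t^{1/2}$ and $N^{-1/2}$, plus a multiple of the Hellinger distance between the first and last inner iterates. The last term is not shown to be small. Good behaviour at low noise is reported there on numerical evidence.

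We improve this theorem in three ways. The third term is removed, the constants are made polynomial in the inverse noise level, and the order in $\Delta t$ is raised to its optimal value for rough sensors under additive noise. The update has to be changed for this, since the filter of [1] does not converge to (1.3) in general.

Section 2 describes the filter and states the theorem. Section 3 gives examples that limit further improvement, and Section 4 concludes. Appendix I contains the proof.

## 2. Methodology

With $\mathcal L$ the generator of (1.1), the KS equation reads

$$d\pi_t(\phi)=\pi_t(\mathcal L\phi)\,dt+\{\pi_t(h\phi)-\pi_t(h)\pi_t(\phi)\}\cdot\{dY_t-\pi_t(h)\,dt\}. \tag{2.1}$$

As in [1], we treat the first term by prediction and the second by displacing the particles. Let $t_i=i\Delta t$ and $T=M\Delta t$, and let $\underline s$ be the last grid point not exceeding $s$. Integers $0=i_0<\dots<i_K=M$ divide the steps into $K$ *windows* $I_k=\{i_{k-1},\dots,i_k-1\}$, of lengths $(i_k-i_{k-1})\Delta t$. One update is made per window.

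*Prediction*

The particles move independently according to the Euler chain

$$\bar X_{t_{i+1}}=\bar X_{t_i}+b(\bar X_{t_i})\Delta t+f(\bar X_{t_i})\Delta B_i+\eta\,\Delta B_i'. \tag{2.2}$$

Here $B'$ is an auxiliary $n$-dimensional Brownian motion, whose purpose is to give each step a density. Unless another starting point is named, $\bar X_0=X_0$. During window $k$, particle $j$ has positions $X_i^j$ and accumulates

$$\ell_k^j=\sum_{i\in I_k}\Big\{h(X_i^j)\cdot\Delta Y_i-\tfrac12|h(X_i^j)|^2\Delta t\Big\},\qquad \Delta Y_i=Y_{t_{i+1}}-Y_{t_i}. \tag{2.3}$$

*Iterated updates*

Let $\gamma_j$ be the Gaussian density of $X^j_{i_k}$ given $X^j_{i_k-1}$. For an annealing parameter $\vartheta\in[0,1]$, put

$$\rho_\vartheta=\sum_{j=1}^N w_j(\vartheta)\gamma_j,\qquad w_j(\vartheta)=\frac{e^{\vartheta\ell_k^j}}{\sum_l e^{\vartheta\ell_k^l}}. \tag{2.4}$$

Let $\mathsf F_\vartheta^c$ be the conditional distribution function, under $\rho_\vartheta$, of coordinate $c$ given the preceding coordinates. A predicted particle $x$ is moved to $\hat x$ in $n$ inner iterations. Iteration $c$ adds to $x_c$ the unique shift $\hat x_c-x_c$ for which

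$$\mathsf F_1^c(\hat x_c\mid \hat x_1,\dots,\hat x_{c-1})=\mathsf F_0^c(x_c\mid x_1,\dots,x_{c-1}). \tag{2.5}$$

We assume that these monotone scalar equations are solved exactly. The resulting map is the Knothe–Rosenblatt map from $\rho_0$ to $\rho_1$ [19]. Mixture transports and triangular maps have been used for filtering in [20, 21].

The relation to [1] is easiest to see for $n=1$. Differentiating $\mathsf F_\vartheta^1(x_\vartheta)=\text{const}$ shows that the map is the time-one flow of

$$\frac{dx}{d\vartheta}=\frac1{\rho_\vartheta(x)}\sum_j w_j(\vartheta)(\ell_k^j-\bar\ell_\vartheta)\int_x^\infty\gamma_j,\qquad \bar\ell_\vartheta=\sum_jw_j(\vartheta)\ell_k^j .$$

The $\rho_\vartheta$-average of this velocity is the covariance between the predicted means and the $\ell_k^j$. This average is the analogue of the gain term in [1]. As in [6], we retain the dependence on $x$.

The proof uses only the following property of the update.

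**(U)** *Given $Y$ and all particle positions with time index below $i_k$, the updated particles are independent, and the average of their laws is $\rho_1$.*

Indeed, the conditioning fixes the map, and the predicted particles are then independent with average law $\rho_0$.

The algorithm is as follows.

1. Draw $N$ independent particles from the law of $X_0$ and set $k=1$.
2. Propagate them through window $k$ by (2.2), accumulating (2.3).
3. Displace each particle by (2.5), for $c=1,\dots,n$.
4. If $k<K$, increase $k$ and return to step 2. Otherwise output the ensemble average $\pi_T^N(\phi)$ of $\phi$.

Likelihoods enter through the map, but the updated ensemble is equally weighted and no particle is duplicated or discarded. Write

$$\mathcal E^2=E_P|\pi_T(\phi)-\pi_T^N(\phi)|^2,\qquad L=1+\log N,\qquad P_R=P\big(\max_{i\le M}|\bar X_{t_i}|>R\big).$$

The inverse noise level is measured by a constant $H\ge1$ such that

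$$|h(x)-h(y)|\le H|x-y|^\alpha . \tag{2.6}$$

For $\alpha=0$, a Hölder condition means measurability and bounded oscillation.

***Theorem 1:***

*Let $|\phi|\le1$ and $\Delta t\le1$. In (a)–(c), let $b,f$ be globally Lipschitz, $E_P|X_0|^2<\infty$, and $\phi$ be 1-Lipschitz. In (b)–(d), assume (2.6), fix any $R\ge1$, and let all window lengths lie in $[\tau/4,\tau]$.*

**(a)** *Let $h$ be bounded and continuous, and $\eta=\sqrt{\Delta t}$. For any choice of $K$ windows,*

$$\mathcal E^2\le C_T\Delta t+C\int_0^TE|h(X_s)-h(\bar X_{\underline s})|^2ds+\frac{CKe^{4T\|h\|_\infty^2}}{N}. \tag{2.7}$$

*The integral tends to zero with $\Delta t$, and is $O(\Delta t)$ if $h$ is Lipschitz.*

**(b)** *Let $\alpha=1$, $\eta=\sqrt{\Delta t}$ and $\tau=(HR\sqrt L)^{-1}$. Then*

$$\mathcal E^2\le C_T\Big\{H^2\Delta t+\frac{(HR)^{n+1}\sqrt L}{N}+P_R\Big\}. \tag{2.8}$$

**(c)** *Let $b,f$ be bounded, $ff^T$ uniformly positive definite, and $0<\alpha\le1$. Take $\eta=0$ and $\tau=(H^2L^\alpha)^{-1/(1+\alpha)}$. Then*

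$$\mathcal E^2\le C(1+T)\Big\{H^2\Delta t^\alpha+\frac{R^n(HL^{\alpha/2})^{(n+2)/(1+\alpha)}}{N}\Big\}+CP_R. \tag{2.9}$$

**(d)** *Let $f$ be constant with $ff^T$ positive definite, and $0\le\alpha<1$. Let $b$ be bounded and $\alpha$-Hölder, and $\phi$ measurable. With $\eta,\tau$ as in (c), the bound (2.9) holds with $H^2\Delta t^\alpha$ replaced by $H^4\Delta t^{1+\alpha}$.*

*The constant $C$ depends only on $n,q,\alpha,b,f$. The constant $C_T$ may also depend on $T$ and $E_P|X_0|^2$.*

Appendix I proves the theorem. Windows of the required lengths exist whenever $\Delta t\le\tau\le T$.

Part (a) treats the setting of [1] and is of a type familiar for weighted filters. Parts (b)–(d) are the main results. We use autonomous coefficients; in (a) and (b), time may be appended to the state, provided the hypotheses hold for the enlarged state.

In (b) and (c) we have $P_R\le C_T/R^2$, so for a prescribed accuracy $R$ can be fixed independently of $H$. For a Lipschitz sensor it then suffices to take $\Delta t$ of order $H^{-2}$ and, up to logarithms,

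$$N\asymp H^{n+1}\ \text{ in (b)},\qquad N\asymp H^{1+n/2}\ \text{ in (c)}.$$

If $f$ is bounded and $X_0$ has Gaussian tails, a radius $R$ of order $\sqrt L$ gives $P_R=O(1/N)$. The sampling rate is then $N^{-1/2}$ up to logarithms. In (c) and (d), a radius of order $(1+T)\sqrt L$ works for all $T$, so the bounds are polynomial in $T$ as well.

The bootstrap filter, resampled just before the last step of each window, also satisfies (U). The theorem therefore holds for it too.

## 3. Illustrations

### 3.1 Example 1: Inconsistency of the Constant Gain

Take $n=q=1$, $X=B$ and $h=\phi=\cos$. Run the pseudo-code of [1] with a fixed time step, a fixed number $\kappa$ of inner iterations, and fixed annealing parameters $\beta_k$. Every correction has the form $(1+\beta_k)G(\Delta Y_i-h(x)\Delta t)$, where $G$ is the ensemble covariance of $x$ and $\cos x$.

Since $\operatorname{Cov}(B_t,\cos B_t)=0$, the law of large numbers and induction over the finitely many corrections show that every gain tends to zero almost surely as $N\to\infty$. So does the largest distance between a particle and its uncorrected path. The output therefore tends to the constant $E\cos B_T$. However,

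$$\operatorname{Cov}(\pi_T(\phi),Y_T)=\int_0^Te^{-(T-s)/2}\operatorname{Var}(\cos B_s)\,ds>0 .$$

The limiting mean square error is thus $\operatorname{Var}\pi_T(\phi)>0$ for every $\Delta t$ and $\kappa$. Hence the third term in the bound of [1] cannot be dropped. For $\kappa=1$ that term is zero, so the bound fails if read as a bound on the error accumulated from time zero.

### 3.2 Example 2: Limits on the Order in the Time Step

Let $\hat\pi$ be any square-integrable estimator based on the increments $\Delta Y_i$ and independent random numbers. Let $g\in L^2[0,T]$ have mean zero on every step, and put

$$I_g=\int_0^Tg(s)h(X_s)\,ds,\qquad \xi=\int_0^Tg\,dW .$$

The centred variable $\xi$ is independent of $(X,\hat\pi)$, so it is orthogonal to $\phi(X_T)-\hat\pi$. The sum $I_g+\xi$ is a function of $Y$, so it is orthogonal to $\phi(X_T)-\pi_T(\phi)$. Consequently,

$$\big|E[(\phi(X_T)-\pi_T(\phi))I_g]\big|=\big|E[(\pi_T(\phi)-\hat\pi)\xi]\big|\le\sqrt q\,\|g\|_{L^2}\|\pi_T(\phi)-\hat\pi\|_2 . \tag{3.1}$$

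*The order in (d) is optimal.* Let $X=X_0+B$ with $X_0$ uniform on $\{0,1\}$, and let $\phi=\sin$. Put $z=\alpha+\mathrm i$ and $h(x)=|x|^z\in\mathbb C=\mathbb R^2$, with $h(0)=0$. This sensor satisfies (2.6). Let $g$ equal $1$ on the first half of the first step, $-1$ on its second half, and $0$ elsewhere.

Set $\hat I=\Delta t^{-1-z/2}I_g$. By Brownian scaling, its law given $X_0=0$ does not depend on $\Delta t$, and has mean

$$c_z=E|B_1|^z\,\frac{2^{-z/2}-1}{1+z/2}.$$

This is nonzero because $E|B_1|^z=2^{z/2}\Gamma((1+z)/2)/\sqrt\pi$. Given $X_0=1$, we have $\hat I\to0$ in $L^2$, since $|h(1+y)-h(1)|\le C|y|$.

The variable $\hat I$ is bounded in $L^2$ and depends only on $X_0$ and $B_{[0,\Delta t]}$. Backward martingale convergence and Blumenthal's zero-one law give, as $\Delta t\to0$,

$$E[(\phi(X_T)-\pi_T(\phi))\hat I]\to c_z\,E[(\phi(X_T)-\pi_T(\phi))1_{\{X_0=0\}}].$$

As $T\to0$, the last expectation tends to $-(\sin1)/4$, because $\mathcal F^Y_{0+}$ is trivial. Fix $T$ so that it is nonzero. Then (3.1) yields

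$$\|\pi_T(\phi)-\hat\pi\|_2\ge c\,\Delta t^{(1+\alpha)/2}$$

for all small $\Delta t$ and all estimators.

*No algebraic order is possible in (a).* Take $b=1$, $f=0$, $T=1$, $\phi=\sin$ and $X_0$ uniform on $\{-2,0\}$. Let $h(x)=\sum_{k\ge1}k^{-2}\sin(2\pi2^kx)$ on $[0,1]$ and $h=0$ elsewhere. This function is bounded and continuous.

For $\Delta t=2^{-k}$ and $g(s)=\sin(2\pi2^ks)$, we have $I_g=1_{\{X_0=0\}}/(2k^2)$. The left side of (3.1) equals $k^{-2}(\sin 1)E\operatorname{Var}(1_{\{X_0=0\}}\mid Y)$. The expectation is positive, since the two conditional laws of $Y$ are equivalent. Every estimator therefore has error at least $c/\log^2(1/\Delta t)$ on these grids.

### 3.3 Example 3: The Ensemble Size at Low Noise

Consider any filter that knows $b,f,h$ and the whole path $Y$, but knows the initial law only through $N$ independent samples. We show that it needs $N\ge cH^n$ in the setting of (b), and $N\ge cH^{n/(1+\alpha)}$ in that of (c), to guarantee $\mathcal E\le1/2$.

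Take $T=1$, $b=0$, and

$$h(x)=Hg(x_1,\dots,x_{n-1},|x_n|),\qquad \phi(x)=\max(-1,\min(1,x_n)).$$

For (b), let $f=0$, let $g$ be the identity, and put $r=1/H$. For (c), let $f=I$ and $r=H^{-1/(1+\alpha)}$, and choose $g:\mathbb R^n\to\mathbb R^q$ with

$$c|x-y|^\alpha\le|g(x)-g(y)|\le|x-y|^\alpha .$$

The identity serves for $\alpha=1$. For $\alpha<1$, Assouad's theorem [22] provides such a map for some $q=q(n,\alpha)$.

Let $\mathcal Z$ be a grid of spacing $A_0r$ in $[0,1]^{n-1}\times[A_0,A_0+1]$, with at least $(A_0r)^{-n}$ points. Attach a sign $\sigma_z$ to each point. Draw $z$ uniformly from $\mathcal Z$, and obtain $X_t$ from $z+fB_t$ by multiplying the last coordinate by $\sigma_z$. The observations do not depend on the signs.

In case (b), $Y_1/H-z$ has mean norm at most $Cr$. In case (c), $Y_{r^2}/(Hr^2)-g(z)$ has mean norm at most $Cr^\alpha$. Thus a function $\hat z$ of $Y$ equals $z$ except with probability $CA_0^{-\alpha}$. For a large $A_0$, independent of $H$ and of the signs,

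$$\|\pi_1(\phi)-\sigma_z\|_2\le\|\phi(X_1)-\sigma_z\|_2+2\|\sigma_{\hat z}-\sigma_z\|_2\le\tfrac14 .$$

Now choose the signs independently and uniformly, and suppose $N\le|\mathcal Z|/4$. With probability at least $3/4$, none of the samples comes from the grid point $z$. On that event, $\sigma_z$ is a fair sign independent of the filter's input. Hence $E|\hat\pi-\sigma_z|^2\ge3/4$. For some choice of signs the error is therefore at least $\sqrt3/2-1/4>1/2$. All these initial laws are supported in one fixed ball.

## 4. Conclusions

An equally weighted filter with additive updates can approximate the KS equation without a residual term, using an ensemble of size polynomial in the inverse noise level. This holds for all Lipschitz models, including degenerate signals and unbounded sensors. With nondegenerate additive noise, the same filter attains the optimal order in the time step for rough sensors.

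Up to logarithms, the upper and lower bounds on $N$ differ by the number of windows, which is about $H$ for a Lipschitz sensor. We have not determined whether this factor can be removed. The theorem also gives no advantage of additive updates over resampling, and Example 3 shows that neither avoids an exponent proportional to $n$ in the worst case.

## Appendix I

**Proof of Theorem 1**

Under a reference measure $Q$, let $Y$ be a Brownian motion independent of the signal, the Euler chain and the algorithm's random numbers. For $\theta\in L^2([0,T];\mathbb R^q)$, with norm $|\theta|_2$, write

$$\Lambda(\theta)=\exp\Big(\int_0^T\theta\cdot dY-\tfrac12|\theta|_2^2\Big).$$

Put $\psi_\pm=(2\pm\phi)/4$, $Z_0=1$ and $Z_k=Z_{k-1}N^{-1}\sum_je^{\ell_k^j}$. Define

$$p_\pm=E_Q[\Lambda(h(X_\cdot))\psi_\pm(X_T)\mid Y],\qquad \bar p_\pm=E_Q[\Lambda(h(\bar X_{\underline{\,\cdot\,}}))\psi_\pm(\bar X_T)\mid Y],\qquad F_\pm=Z_K\pi_T^N(\psi_\pm).$$

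Thus $p$ is the joint density of $Y$ and a random sign that equals $\pm$ with probability $\psi_\pm(X_T)$. The density $\bar p$ has the same meaning for the Euler model. We compare these objects in the Hellinger distance

$$d(p,F)^2=\sum_\pm E_Q\big(\sqrt{p_\pm}-\sqrt{F_\pm}\big)^2 .$$

For probability densities, $d^2$ is at most the relative entropy in either direction.

*Lemma 1:* $\mathcal E\le4d(p,F)\le4d(p,\bar p)+4d(\bar p,F)$.

*Proof:* Let $\beta,\beta'$ be the polar angles of the plane vectors $x=(\sqrt{p_+},\sqrt{p_-})$ and $y=(\sqrt{F_+},\sqrt{F_-})$. Bayes' formula gives $\pi_T(\phi)=2\cos2\beta$, and by definition $\pi_T^N(\phi)=2\cos2\beta'$. Therefore

$$|x|\,|\pi_T(\phi)-\pi_T^N(\phi)|\le4|x|\,|\sin(\beta-\beta')|\le4|x-y|.$$

Square and integrate under $Q$, noting that $|x|^2$ is the density of $Y$ under $P$. □

*The time discretization error*

*Lemma 2:* In cases (a) and (b),

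$$d(p,\bar p)^2\le C_T\Delta t+\tfrac14\int_0^TE|h(X_s)-h(\bar X_{\underline s})|^2ds .$$

The integral tends to zero in (a), and is at most $C_TH^2\Delta t$ for $H$-Lipschitz $h$. In case (c), $d(p,\bar p)^2\le C(1+T)H^2\Delta t^\alpha$.

*Proof:* For fixed $\theta,\theta'$ we have $E_Q\sqrt{\Lambda(\theta)\Lambda(\theta')}=e^{-|\theta-\theta'|_2^2/8}$. Since $\psi_\pm\ge1/4$, it follows that

$$d\big(\Lambda(\theta)\psi(x),\Lambda(\theta')\psi(x')\big)^2\le\tfrac14|\theta-\theta'|_2^2+\tfrac18|\phi(x)-\phi(x')|^2. \tag{A1}$$

By joint convexity of $d^2$, this bound may be averaged over any coupling of two signals. The usual Gronwall estimate for the Euler scheme gives $\sup_{s\le T}E|X_s-\bar X_{\underline s}|^2\le C_T(\Delta t+\eta^2)$. This proves the claims for (a) and (b), using bounded convergence for continuous $h$.

For (c) we use a coupling with feedback, in the manner of [23]. Let $\bar X_t$ be the continuous Euler interpolation, and solve

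$$dX_t'=b(X_t')\,dt+f(X_t')\,dB_t+\lambda(\bar X_t-X_t')\,dt,\qquad X_0'=X_0 .$$

Itô's formula gives

$$\frac d{dt}E|X_t'-\bar X_t|^2\le(C-2\lambda)E|X_t'-\bar X_t|^2+C\Delta t .$$

For a large fixed $\lambda$, we get $E|X'_t-\bar X_t|^2\le C\Delta t$ for all $t$. By Girsanov's theorem and localization, the relative entropy of the law of $X'$ with respect to that of $X$ is at most

$$\tfrac12\lambda^2E\int_0^T\big|f^T(ff^T)^{-1}(X'_t)(\bar X_t-X_t')\big|^2dt\le CT\Delta t .$$

Let $p'$ be defined like $p$, with $X'$ in place of $X$. Data processing gives $d(p,p')^2\le CT\Delta t$, and (A1) gives $d(p',\bar p)^2\le CTH^2\Delta t^\alpha+C\Delta t$. □

*Lemma 3:* In case (d), $d(p,\bar p)^2\le C(1+T)H^4\Delta t^{1+\alpha}$.

*Proof:* After a linear change of coordinates, we may take $f=I$. Put $\tau_0=H^{-2/(1+\alpha)}$ and $\delta=\Delta t/\tau_0\le1$. Divide $[0,T]$ into at most $1+2T/\tau_0$ blocks of whole steps, each of length at most $\tau_0$.

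On a block, each model defines a kernel from the starting state $x$ to the final state and the path of observation increments. We show that the relative entropy between these kernels is at most $C\delta^{1+\alpha}$, uniformly in $x$. The chain rule and data processing then prove the lemma, since $\tau_0^{-2-\alpha}\le H^4$.

Subtract $x$ from the state and the drift $h(x)$ from the observation. Rescale time by $\tau_0$, and both processes by $\sqrt{\tau_0}$. The block now has length at most one and step $\delta$. Its coefficients are

$$v(y)=\sqrt{\tau_0}\,\big(b(x+\sqrt{\tau_0}y),\ h(x+\sqrt{\tau_0}y)-h(x)\big).$$

They have $\alpha$-Hölder constant at most $C$, and $|v(y)|\le C(1+|y|^\alpha)$.

For the rest of this proof, $(X,Y)$ is a Brownian motion started at zero. Let $D$ and $\bar D$ be the stochastic exponentials of $\int v(X_s)\cdot d(X,Y)_s$ and $\int v(X_{\underline s})\cdot d(X,Y)_s$. Since $\alpha<1$, all their positive and negative moments are bounded on $[0,1]$, uniformly in $\delta$. In particular, $\|\bar D_s-\bar D_r\|_{16}\le C|s-r|^{1/2}$. Write

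$$E_t=E[\,\cdot\mid X_t,Y],\qquad e_t=E_t(D_t-\bar D_t).$$

The two kernels have densities $E_tD_t$ and $E_t\bar D_t$. Their relative entropy is at most

$$E[e_t^2/E_t\bar D_t]\le\|e_t\|_4^2\,\|1/\bar D_t\|_2 .$$

It therefore suffices to prove $\|e_t\|_4\le C\delta^{(1+\alpha)/2}$. Put

$$\Gamma_s=v(X_s)-v(X_{\underline s}),\qquad \omega(l)=\min(1,\delta/l)^{1-\alpha/2}.$$

*Step 1: a bridge estimate.* For $r\le\underline s\le s<t\le1$ and $l=\min(\underline s-r,t-s)$, we claim that

$$\|E[\Gamma_s\mid X_r,X_t]\|_{16}\le C\delta^{\alpha/2}\omega(l). \tag{A2}$$

For $l\le\delta$, this follows from $\|\Gamma_s\|_{16}\le C\delta^{\alpha/2}$.

Let $l>\delta$ and $u\in[\underline s,s]$. Given $X_r,X_t$, the variable $X_u$ is Gaussian. Its variance $(u-r)(t-u)/(t-r)$ is at least $l/2$ and has $u$-derivative at most one in modulus. Its mean has derivative $(X_t-X_r)/(t-r)$, of $L^{16}$ norm at most $Cl^{-1/2}$.

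The convolution of $v$ with such a Gaussian has first and second derivatives bounded by $Cl^{(\alpha-1)/2}$ and $Cl^{\alpha/2-1}$. Hence $\partial_uE[v(X_u)\mid X_r,X_t]$ has $L^{16}$ norm at most $Cl^{\alpha/2-1}$. Integration over $u$ gives (A2).

*Step 2: insertion of the likelihood.* We claim that, for $s<t$,

$$\|E_t[\bar D_s\Gamma_s]\|_8\le C\delta^{\alpha/2}\{\sqrt\delta+\omega(s)+\omega(t-s)\}. \tag{A3}$$

With $r_j=(\underline s-2^j\delta)_+$ for $j\ge0$, write

$$\bar D_s=(\bar D_s-\bar D_{r_0})+\sum_{j:\,r_j>0}(\bar D_{r_j}-\bar D_{r_{j+1}})+1 .$$

The first term contributes at most $C\delta^{(1+\alpha)/2}$, by Hölder's inequality. For the $j$th summand, condition first on $X_{[0,r_j]}$, $X_t$ and $Y$. By (A2), it contributes at most

$$C(2^j\delta)^{1/2}\delta^{\alpha/2}\{\omega(2^j\delta)+\omega(t-s)\}.$$

These contributions have the required sum, because $\sum_j2^{-j(1-\alpha)/2}<\infty$ and only indices with $2^j\delta<1$ occur. For the constant term, use (A2) with $r=0$ and $\omega(\underline s)\le2\omega(s)$.

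*Step 3: an integral inequality.* We have $D_t-\bar D_t=\int_0^t\Xi_s\cdot d(X,Y)_s$, where

$$\Xi_s=(\Xi_s^X,\Xi_s^Y)=(D_s-\bar D_s)v(X_s)+\bar D_s\Gamma_s .$$

Given $X_t$ and $Y$, the process $X$ is a Brownian bridge with drift $(X_t-X_s)/(t-s)$. Therefore

$$e_t=\int_0^tE_t\Big[\Xi_s^X\cdot\frac{X_t-X_s}{t-s}\Big]ds+\int_0^tE_t[\Xi_s^Y]\cdot dY_s . \tag{A4}$$

The last term is an Itô integral in the filtration $\sigma(X_t)\vee\mathcal F_s^Y$.

Let $t'=(s+t)/2$. In the first integral, the quotient may be replaced by $\zeta=(X_t-X_{t'})/(t-t')$, which has the same conditional mean given $X_{[0,s]},X_t,Y$. That integrand then equals $E_t[E_{t'}[\Xi_s^X]\cdot\zeta]$. Since $\zeta$ is independent of $E_{t'}\Xi_s$, its $L^a$ norm is at most $C(t-s)^{-1/2}\|E_{t'}\Xi_s\|_a$ for $4\le a\le8$.

To allow for unbounded $v$, we use the decreasing exponent $a(t)=8/(1+t)$ and set $m(t)=\|e_t\|_{a(t)}$. For $u\in\{t',t\}$, the Markov property gives $E_u[(D_s-\bar D_s)v(X_s)]=E_u[e_sv(X_s)]$. By Hölder's inequality, its $L^{a(t)}$ norm is at most

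$$m(s)\,\|v(X_s)\|_{8/(t-s)}\le C(t-s)^{-\alpha/2}m(s).$$

The other part of $\Xi_s$ is controlled by (A3), together with the elementary bounds

$$\int_0^\infty\omega^2\le C\delta,\qquad \int_0^\infty l^{-1/2}\omega(l)\,dl\le C\sqrt\delta,\qquad \omega(s)\le\sqrt{\delta/s}.$$

Applying the Minkowski and Burkholder inequalities to (A4), we obtain

$$m(t)\le C\delta^{(1+\alpha)/2}+C\int_0^t\frac{m(s)\,ds}{(t-s)^{(1+\alpha)/2}}+C\Big(\int_0^t\frac{m(s)^2\,ds}{(t-s)^\alpha}\Big)^{1/2}.$$

Hence $m(t)^2\le C\delta^{1+\alpha}+C\int_0^t(t-s)^{-(1+\alpha)/2}m(s)^2ds$. The kernel is integrable and $m$ is bounded, so the singular Gronwall inequality gives $m(t)^2\le C\delta^{1+\alpha}$. As $a(t)\ge4$, the lemma follows. □

*The sampling error*

*Definition 1:* For a finite measure $\mu$ and a function $U\ge0$, let $J(\mu,U)=\mu(U^2)/\mu(U)$, with $0/0=0$.

*Lemma 4:* We have $J(\mu,U)\le\sup U$, and the following hold.

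1. $J(\sum_c\mu_c,U)\le\sum_cJ(\mu_c,U)$.
2. $J(\mu,\int U_z\,\lambda(dz))\le\int J(\mu,U_z)\,\lambda(dz)$ for every $\sigma$-finite measure $\lambda$.
3. If $U(x)=\int U'(x,y)\Pi(x,dy)$ for a Markov kernel $\Pi$, then $J(\mu,U)\le J(\mu\otimes\Pi,U')$.
4. Let the functions $\theta_x$ be supported in a common time interval, and let $\mu$ and $g\ge0$ be independent of the increments of $Y$ there. If $|\theta_x-\theta_y|_2\le D$ for $\mu$-almost all $x,y$ in $\{g>0\}$, then
$$E_QJ(\mu,g\Lambda(\theta))\le e^{D^2}E_QJ(\mu,g).$$

*Proof:* The first bound and part 1 are immediate. For part 2, integrate against $\mu$ the Cauchy–Schwarz inequality

$$\Big(\int U_z\,d\lambda\Big)^2\le\int\frac{U_z^2}{\mu(U_z)}\,d\lambda\int\mu(U_z)\,d\lambda .$$

Part 3 is Jensen's inequality. For part 4, the inequality $\mu(g)^2\le\mu(g\Lambda)\mu(g/\Lambda)$ gives

$$J(\mu,g\Lambda)\le\mu(g^2\Lambda^2)\,\mu(g/\Lambda)/\mu(g)^2 .$$

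Now use $E_Q[\Lambda(\theta)^2/\Lambda(\theta')]=e^{|\theta-\theta'|_2^2}$. □

*Definition 2:* A *segment* of window $k$ is a sequence $\xi=(x_i)_{i\in I_k}$. Its last point is denoted by $\xi^*$. Its likelihood $\Lambda_k(\xi)$ is the exponential of the sum (2.3). Fix a set of *good* segments for each window, with indicator $\chi_k$. For the segments $\xi_l$ of the Euler chain and for fixed $Y$, put

$$u_k^\pm(x)=E\Big[\psi_\pm(\bar X_T)\prod_{l>k}\chi_l(\xi_l)\Lambda_l(\xi_l)\ \Big|\ \xi_k^*=x\Big],\qquad U_k^\pm(\xi)=\chi_k(\xi)\Lambda_k(\xi)u_k^\pm(\xi^*).$$

Note that $\sum_\pm E_Qu_k^\pm(x)\le1$. Let $P_{\rm bad}$ be the probability that some segment of the Euler chain is not good. Let

$$V=\sup_{k,\mu}\sum_\pm E_QJ(\mu,U_k^\pm),$$

where $\mu$ ranges over deterministic probability laws on the segments of window $k$.

The next result uses the classical martingale of unnormalized particle estimates [3]. We measure it with Le Cam's triangular discrimination, so that the errors of successive windows add without amplification.

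*Proposition 1:* $d(\bar p,F)^2\le2P_{\rm bad}+(KV+2)/N$.

*Proof:* Fix a sign and suppress it. Let $\mathcal G_k$ be generated by $Y$ and the particle segments $\xi_l^j$, $l\le k$. By (U), the segments $\xi_k^j$ are independent given $\mathcal G_{k-1}$. Call their average conditional law $\mu_k$.

Under $Q$, the pair $(Z_{k-1},\mu_k)$ and these segments are independent of the observation increments from window $k$ onward. Since $E_Q\Lambda_k(\xi)=1$, induction using (U) shows that $E_Q[Z_{k-1}\mu_k]$ is the law of the $k$th Euler segment. Likewise $E_QZ_k=1$.

Define

$$S_0=\mu_1(U_1),\qquad S_k=\frac{Z_{k-1}}N\sum_j\Lambda_k(\xi_k^j)\,u_k\big((\xi_k^j)^*\big)\quad(1\le k\le K).$$

Split $S_k=S_k^{g}+S_k^{b}$ according to whether $\xi_k^j$ is good. Property (U) and conditional independence give

$$E_Q[S_k^g\mid\mathcal G_{k-1}]=Z_{k-1}\mu_k(U_k)=S_{k-1},\qquad \operatorname{Var}_Q(S_k^g\mid\mathcal G_{k-1})\le\frac{Z_{k-1}^2\mu_k(U_k^2)}N. \tag{A5}$$

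Moreover, $\sum_\pm E_QS_k^b$ is the probability that $k$ is the last window whose Euler segment is not good. These probabilities sum to $P_{\rm bad}$.

Let $\Phi(x)=(x-\bar p)^2/(x+\bar p)$. Then $\Phi(x)\ge(\sqrt x-\sqrt{\bar p})^2$ and $\Phi'\le1$. For $x>0$ and $y\ge0$,

$$\Phi(y)-\Phi(x)-\Phi'(x)(y-x)=\frac{4\bar p^2(y-x)^2}{(x+\bar p)^2(y+\bar p)}\le\frac{(y-x)^2}x. \tag{A6}$$

Apply this with $x=S_{k-1}$ and $y=S_k^g$; if $x=0$, then $y=0$ almost surely. Since $\bar p$ is $\mathcal G_0$-measurable, (A5) yields

$$E_Q\Phi(S_k)\le E_Q\Phi(S_{k-1})+\frac1NE_Q[Z_{k-1}J(\mu_k,U_k)]+E_QS_k^b .$$

By the independence noted above, the middle term, summed over the signs, is at most $V/N$.

At the start, $0\le S_0\le\bar p$, so $\sum_\pm E_Q\Phi(S_0)\le\sum_\pm E_Q(\bar p-S_0)=P_{\rm bad}$. At the end, (U) shows that $F$ has conditional mean $S_K$ given $\mathcal G_K$, and conditional variance at most $Z_KS_K/N$. By (A6), passing from $S_K$ to $F$ costs at most $1/N$ for each sign. Summing these estimates proves the proposition. □

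It remains to choose the good segments and bound $V$. The idea is that the future observations distinguish only weakly between starting points in one small cube, so $V$ is controlled by the number of cubes.

*Proposition 2:* In case (a), one can take $P_{\rm bad}=0$ and $V\le2e^{4T\|h\|_\infty^2}$. In the other cases, one can take $P_{\rm bad}\le P_R+CK/N$, with

$$V\le C_T(HR)^n\ \text{ in (b)},\qquad V\le C(R/\sqrt\tau)^n\ \text{ in (c) and (d)}.$$

*Proof:* In case (a), declare every segment good. Pass to the whole remaining path by Lemma 4(3), and apply Lemma 4(4) with $g=\psi_\pm$ and $D^2=4T\|h\|_\infty^2$.

For the other cases, put $\sigma=R$ in (b) and $\sigma=1$ in (c) and (d). Then $\tau\le1$ and

$$H^2\tau^{1+\alpha}(\sigma^2L)^\alpha=1. \tag{A7}$$

For a constant $A\ge1$, call a segment good if

$$|\xi^*|\le R,\qquad \max_i|x_i-\xi^*|\le A\sigma\sqrt{\tau L}.$$

Until the chain leaves the ball of radius $R$, its drift and diffusion coefficients are bounded by $C\sigma$. Fix $A$ large. The exponential martingale inequality shows that the stopped chain violates the second condition in a given window with probability at most $Ce^{-cA^2L}\le C/N$. This gives the bound on $P_{\rm bad}$.

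Cover the ball by at most $C(R/r)^n$ disjoint cubes of diameter $r$. Take $r=1/H$ in (b), and $r=\sqrt\tau$ otherwise. In both cases $Hr^\alpha\sqrt\tau\le1$.

By (A7), the sensor path of a good segment is within $L^2$ distance $A$ of the constant $h(\xi^*)$ on its window. Two good segments ending in the same cube therefore have sensor paths within distance $2A+1$. Since $u_k^\pm$ involves only later observations, parts 1 and 4 of Lemma 4 give

$$V\le C(R/r)^n\sup_{k,\nu}\sum_\pm E_QJ(\nu,u_k^\pm), \tag{A8}$$

where $\nu$ ranges over probability laws on a single cube. For $k=K$, the sum is at most $2$. Let $k<K$.

*Case (b).* Let $\varpi$ denote the Euler noise after index $i_k-1$. Let $\theta_x(\varpi)$ be the sensor path on $[t_{i_k},T]$ of the chain started from $x$ at that index. Then

$$u_k^\pm(x)=E_\varpi[g(x,\varpi)\Lambda(\theta_x(\varpi))],$$

where $0\le g\le1$ and $g$ does not depend on $Y$. The Burkholder and Gronwall inequalities give

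$$E_\varpi|\theta_x-\theta_y|_2^{4n}\le C_T(H|x-y|)^{4n}.$$

Rescale the cube to the unit cube. By Kolmogorov's continuity theorem for Hilbert-valued fields, the $\frac12$-Hölder constant $\Theta(\varpi)$ of $x\mapsto\theta_x$ satisfies $E\Theta^{4n}\le C_T$.

For each $\varpi$, the cube thus splits into at most $(1+\sqrt n\,\Theta^2)^n$ subcubes on which $\theta_x$ varies by at most one. Parts 2, 1 and 4 of Lemma 4, in that order, give

$$E_QJ(\nu,u_k^\pm)\le e\,E_\varpi(1+\sqrt n\,\Theta^2)^n\le C_T .$$

*Cases (c) and (d).* We use Theorem 2.1 of Lemaire and Menozzi [24]. It states that, if $b$ is bounded and $ff^T$ is bounded, Hölder continuous and uniformly positive definite, then the Euler transition density over a time $t\le1$ satisfies

$$\mathsf p_t(x,z)\le Ct^{-n/2}\exp\{-|z-x|^2/(Ct)\}, \tag{A9}$$

with $C$ independent of the step.

Let $t\in[\tau/4,\tau]$ be the length of window $k+1$. Then

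$$u_k^\pm(x)=\int G_z(x)\,u_{k+1}^\pm(z)\,dz,\qquad G_z(x)=\mathsf p_t(x,z)\,E[\chi_{k+1}\Lambda_{k+1}\mid\xi_k^*=x,\ \xi_{k+1}^*=z].$$

Good segments with the same last point $z$ have sensor paths within distance $2A$. Apply Lemma 4(3) to the conditional law of the segment, and then Lemma 4(4) with $g=\mathsf p_t(x,z)\chi_{k+1}$. This gives

$$E_QJ(\nu,G_z)\le e^{4A^2}\sup_{x\in\text{cube}}\mathsf p_t(x,z).$$

The functions $G_z$ and $u_{k+1}^\pm(z)$ depend on disjoint sets of observation increments, and $\sum_\pm E_Qu_{k+1}^\pm(z)\le1$. By Lemma 4(2) and (A9),

$$\sum_\pm E_QJ(\nu,u_k^\pm)\le e^{4A^2}\int\sup_{x\in\text{cube}}\mathsf p_t(x,z)\,dz\le C,$$

since the cube has diameter at most $2\sqrt t$. Substitution in (A8) proves the proposition. □

Lemma 1 and Proposition 1 give

$$\mathcal E^2\le32\,d(p,\bar p)^2+64P_{\rm bad}+32(KV+2)/N .$$

Bound the first term by Lemma 2 or Lemma 3, and the others by Proposition 2. In cases (b)–(d), use also $K\le4T/\tau$ and the stated values of $\tau$. This proves all four parts of **Theorem 1**. □
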